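# Nonexistence theorems for additive group testing with two defectives: Rényi entropies of order above one

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonsequential search for two defective factors is studied in the additive model. Lower bounds for the length of a design are derived from upper bounds for the Rényi entropies of order $\alpha>1$ of a sum of two independent binary vectors of length $N$. If the vectors are identically distributed and $1<\alpha\le2$, the uniform distribution is shown to be the only maximizer. For fixed $0<\rho\le1$ this determines, up to a bounded number of tests, the shortest design for which the $\rho$-th moment of the number of candidate pairs is at most a fixed $K>1$. Tests containing half of the factors attain this length. For two arbitrary independent vectors, the entropy per coordinate of every fixed order $\alpha>1$ is bounded away from $3/2$ bits, and the entropy of infinite order is at most $1.47$ bits per coordinate. Consequently the zero-error sum capacity of the two-user binary adder channel is at most $1.47$, which improves the bound $3/2$ known since 1969.

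**Key words:** Group testing, additive model, separating designs, Rényi entropy, binary adder channel, uniquely decodable codes.

**AMS classification:** 94A17, 94A40, 05D05, 62K99.

## 1 Introduction

In group testing a few of $n$ given factors are defective, and they have to be identified from tests applied to groups of factors. We study the following version.

(i) Exactly two factors are defective. Either nothing more is known, or the factors form two known classes with one defective in each.

(ii) Any group may be tested, and all $N$ groups are chosen in advance. The number $N$ is the length of the design.

(iii) A test reports how many defectives the group contains (the additive model).

Zhigljavsky and Zabalkanskaya [1], developing the method of Rényi [2], bounded the optimal length from above through the probability that a random test fails to distinguish two targets; see also [3]. Their bounds suggest two conclusions: tests should contain half of the factors, and separating all targets takes more tests than separating most of them. To draw such conclusions about optimal designs one needs lower bounds valid for every design. We obtain them from the Rényi entropies of the vector of test results. The order $2$ corresponds to the quantity computed in [1], and the infinite order to separation of all targets.

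With two classes, a design that separates all targets is the same as a uniquely decodable pair of codes. This is a pair $C_1,C_2\subset\{0,1\}^N$ for which all the integer sums $c_1+c_2$ differ. The supremum of $N^{-1}\log_2(|C_1||C_2|)$ is the zero-error sum capacity of the binary adder channel. Lindström [4] bounded it by $3/2$, which is also the capacity when a small probability of error is allowed. The best constructions give about $1.318$ [5, 6].

Better upper bounds were found for very unbalanced pairs. If the rate of $C_1$ is close to $1$, the rate of $C_2$ is at most $0.4921$ by [7], $0.4798$ by [8] and $0.4228$ by [9]. We know of no earlier bound below $3/2$ for general pairs; the problem is surveyed in [10]. The second-order converses [11, 12] concern a fixed positive error probability, for which the limiting rate is $3/2$. We prove the bound $1.47$.

Ajjanagadde and Polyanskiy [13] conjectured that uniform binary vectors maximize the Rényi entropy of their sum for orders $\alpha\le1$. For identically distributed vectors and $\alpha=2$, maximality of the uniform distribution is a result of Polyanskiy [10, Proposition 3.8]. The question for other orders is taken up in [10, Section 5]. We settle the identically distributed case for all $1<\alpha\le2$.

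Section 2 gives the definitions and a general inequality, valid for any test function. Section 3 applies it to two classes. Section 4 treats one class by a different method. Section 5 converts the results into bounds for the length of designs, and Section 6 lists numerical values.

We do not treat three or more defectives, or orders $\alpha\le1$. We also do not improve the known bounds for separating all pairs within one class. The constant $1.47$ is not claimed to be optimal.

## 2 The search problem and a general entropy bound

### 2.1 Designs and lists

We use the terminology of [1]. Let $\mathcal G_k$ be the collection of all groups of $k$ factors. The target field $\mathcal T$ is either $\mathcal G_2$ or the collection $\mathcal P(n_1,n_2)$ of pairs with one factor in each of two classes of sizes $n_1$ and $n_2$. Put $M=|\mathcal T|$. A design is a sequence of groups $X_1,\dots,X_N$, and its results at a target $T$ are the numbers $|X_i\cap T|$.

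**Definition 2.1.** The list size $L(T)$ is the number of targets, $T$ included, which give the same results as $T$. For $\rho>0$ put
$$m_\rho=\frac1M\sum_{T\in\mathcal T}L(T)^\rho .$$
A design is strongly separating if $L(T)=1$ for all $T$. It is $\gamma$-separating if $L(T)=1$ for at least $(1-\gamma)M$ targets.

The codeword of a factor is the vector in $\{-1,1\}^N$ whose $i$-th coordinate is $1$ exactly when the factor belongs to $X_i$. If the defectives have codewords $A$ and $B$, the results are the coordinates of
$$Z=(A+B)/2\in\{-1,0,1\}^N,$$
each increased by one.

### 2.2 Rényi entropies

Entropies are taken with natural logarithms. We write $H$ for Shannon entropy and $D$ for relative entropy.

**Definition 2.2.** If $Z$ has distribution $P$ and $1<\alpha<\infty$, then
$$H_\alpha(Z)=\frac1{1-\alpha}\ln\sum_zP(z)^\alpha,\qquad H_\infty(Z)=-\ln\max_zP(z).$$
Put $\alpha'=\alpha/(\alpha-1)$, with $\alpha'=1$ for $\alpha=\infty$.

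Let $P'$ be any distribution supported within the support of $P$. Jensen's inequality gives
$$\ln\sum_zP(z)^\alpha\ \ge\ \sum_zP'(z)\ln\frac{P(z)^\alpha}{P'(z)}=-\alpha D(P'\|P)-(\alpha-1)H(P').$$
Hence
$$H_\alpha(Z)\le H(P')+\alpha'D(P'\|P),\qquad 1<\alpha\le\infty, \tag{1}$$
where the infinite order follows by taking a limit. In particular $H_\alpha(Z)\le H(Z)$.

### 2.3 Reading two words in opposite directions

To use (1) we shall make two independent words dependent, coordinate by coordinate. If both are read from left to right, dependence introduced at one coordinate affects the later ones in a way that is hard to control. This effect disappears when the words are read in opposite directions.

Write $A_{<i}=(A_1,\dots,A_{i-1})$ and $B_{>i}=(B_{i+1},\dots,B_N)$.

**Theorem 2.1.** *Let $A$ and $B$ be independent random words of length $N$ over finite alphabets. Let $g$ be any function of two letters, and put $Z=(g(A_i,B_i))_{i\le N}$.*

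*For each $i$ and all possible values $u$ of $A_{<i}$ and $v$ of $B_{>i}$, choose a joint distribution $\pi_i(\cdot,\cdot\mid u,v)$ whose marginals are the law of $A_i$ given $A_{<i}=u$ and the law of $B_i$ given $B_{>i}=v$. Let $I_i(u,v)$ be its mutual information. Let $\bar H_i$ be the entropy of $g$ under the mixture*
$$\bar\pi_i=\mathbb E\,\pi_i(\cdot,\cdot\mid A_{<i},B_{>i}).$$
*Then for $1<\alpha\le\infty$*
$$H_\alpha(Z)\le\sum_{i=1}^N\Big(\bar H_i+\alpha'\,\mathbb E\,I_i(A_{<i},B_{>i})\Big). \tag{2}$$
*Both expectations refer to the independent words $A$ and $B$.*

**Proof.** Let $\mu,\nu$ denote the laws of $A,B$, and also their marginal and conditional laws. All words below range over the supports of $\mu$ and $\nu$. Put
$$K_i=\frac{\pi_i(a_i,b_i\mid a_{<i},b_{>i})}{\mu(a_i\mid a_{<i})\,\nu(b_i\mid b_{>i})},\qquad \pi(a,b)=\mu(a)\nu(b)\prod_{i=1}^NK_i .$$
The factor $K_i$ is nonnegative and depends only on $a_{\le i}$ and $b_{\ge i}$. The conditions on the marginals say that
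$$\sum_{a_i}\mu(a_i\mid a_{<i})K_i=1,\qquad \sum_{b_i}\nu(b_i\mid b_{>i})K_i=1. \tag{3}$$

Fix $i$ and sum $\pi$ over $a_N,a_{N-1},\dots,a_{i+1}$, in this order. When $a_j$ is reached, $K_j$ is the only remaining $K$-factor that involves it, and the first identity in (3) removes that factor.

Next sum over $b_1,b_2,\dots,b_{i-1}$, in this order. When $b_j$ is reached, $K_j$ is again the only remaining $K$-factor that involves it, and the second identity removes it. What is left is
$$\mu(a_{<i})\,\nu(b_{>i})\,\pi_i(a_i,b_i\mid a_{<i},b_{>i}). \tag{4}$$

Expression (4) has total mass one. So $\pi$ is a probability distribution, and (4) is its marginal on $(a_{\le i},b_{\ge i})$. It follows that $(a_i,b_i)$ has law $\bar\pi_i$ under $\pi$, and that
$$D(\pi\|\mu\times\nu)=\sum_i\mathbb E_\pi\ln K_i=\sum_i\mathbb E\,I_i(A_{<i},B_{>i}).$$

Let $P$ and $P'$ be the laws of $(g(a_i,b_i))_{i\le N}$ under $\mu\times\nu$ and under $\pi$. Subadditivity gives $H(P')\le\sum_i\bar H_i$, and the data processing inequality gives $D(P'\|P)\le D(\pi\|\mu\times\nu)$. Now apply (1). ∎

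Coordinatewise couplings are familiar from Marton's work [14]. Conditioning one sequence on its past and another on its future goes back to Csiszár and Körner [15]. For the adder channel, counting pairs of codewords at a prescribed distance is the idea of van Tilborg [16], and it is also used in [9]. Theorem 2.1 provides many pairs at an atypical distance without requiring either code to have rate close to one.

## 3 One defective in each of two classes

Here the two codewords are independent but may have different distributions. By a sign we mean a random variable with values $\pm1$.

### 3.1 Estimates for one test

A sign with variance $v$ has entropy
$$\varphi(v)=\ln2-\sum_{k\ge1}\frac{(1-v)^k}{2k(2k-1)},\qquad 0\le v\le1. \tag{5}$$
In particular, a sign with mean $x$ has entropy at most $\ln2-x^2/2$.

**Lemma 3.1.** *The function $\varphi$ is increasing and concave, and*
$$\varphi(u)+\varphi(v)\le\ln2+\varphi(uv),\qquad 0\le u,v\le1.$$

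**Proof.** For $0<v\le1$, differentiation of (5) gives
$$\varphi'(v)=\frac12\sum_{k\ge0}\frac{(1-v)^k}{2k+1},\qquad v\varphi'(v)=\frac12-\sum_{k\ge1}\frac{(1-v)^k}{4k^2-1}.$$
Thus $\varphi'$ is positive and decreasing, while $v\varphi'(v)$ is increasing. The latter means that $s\mapsto\varphi(e^s)$ is convex.

The points $\ln u$ and $\ln v$ lie between $\ln(uv)$ and $0$, and have the same sum as these endpoints. Hence $\varphi(u)+\varphi(v)\le\varphi(1)+\varphi(uv)$. The case $uv=0$ follows by continuity. ∎

The next lemma shows that negative covariance lowers the entropy of a test result, whatever the means are.

**Lemma 3.2.** *Let signs $\xi,\eta$ have covariance $-\kappa$, and let $0\le\beta\le1/2$. Then*
$$H(\xi+\eta)\le\tfrac32\ln2+\tfrac12\big(\beta-\tfrac12\ln2\big)^2-\beta\kappa .$$

**Proof.** Put $m=\mathbb E\,\xi\eta$, $s=\mathbb E(\xi+\eta)/2$ and $p=\Pr(\xi=\eta)=(1+m)/2$. The sum is described by the sign $\xi\eta$ and, when $\xi=\eta$, by their common value. This common value has conditional mean $s/p$. Therefore
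$$H(\xi+\eta)\le\ln2-\frac{m^2}2+p\Big(\ln2-\frac{s^2}{2p^2}\Big)\le\frac32\ln2+\frac m2\ln2-\frac{m^2}2-\frac{s^2}2 .$$
The final bound also holds when $p=0$, since then $s=0$.

Completing the square gives
$$\tfrac m2\ln2-\tfrac{m^2}2\le\beta m+\tfrac12\big(\beta-\tfrac12\ln2\big)^2.$$
Finally, $m=\mathbb E\xi\,\mathbb E\eta-\kappa\le s^2-\kappa$ and $\beta s^2\le s^2/2$. ∎

We also need to know how much mutual information a negative covariance costs.

**Lemma 3.3.** *Let $x,y\in[-1,1]$, $w=(1-x^2)(1-y^2)$ and $\beta>0$. There are signs with means $x,y$, covariance $-\kappa$ and mutual information $I$ such that $\beta\kappa-I\ge J_\beta(w)$, where*
$$J_\beta(w)=\frac w2\int_0^\beta\frac{\tanh2\sigma}{1+(1-\sqrt w)\tanh2\sigma}\,d\sigma. \tag{6}$$

**Proof.** If $w=0$, take independent signs. Otherwise consider
$$\pi_{ab}=\tfrac14\big((1+ax)(1+by)-\kappa ab\big),\qquad a,b=\pm1,$$
for $0\le\kappa<\min\{(1+x)(1+y),(1-x)(1-y)\}$. This distribution has means $x,y$ and covariance $-\kappa$. Its mutual information satisfies $I(0)=0$ and
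$$I'(\kappa)=\frac14\ln\frac{\pi_{+-}\pi_{-+}}{\pi_{++}\pi_{--}}=\frac14\ln\frac{w+2\kappa(1-xy)+\kappa^2}{w-2\kappa(1+xy)+\kappa^2}.$$
The middle expression increases continuously from $0$ to $\infty$. Let $\kappa(\sigma)$ be the inverse function of $I'$. Integration by parts gives
$$\beta\kappa(\beta)-I(\kappa(\beta))=\int_0^\beta\kappa(\sigma)\,d\sigma .$$

With $\tau=\tanh2\sigma$, the equation $I'(\kappa)=\sigma$ reads
$$2\kappa(1+xy\tau)=\tau(w+\kappa^2).$$
Since $(1-xy)^2-w=(x-y)^2\ge0$, we have $xy\le1-\sqrt w$. Hence
$$\kappa(\sigma)\ge\frac{w\tau}{2\big(1+(1-\sqrt w)\tau\big)},$$
and the choice $\kappa=\kappa(\beta)$ proves the lemma. ∎

### 3.2 The entropy of the results

**Theorem 3.1.** *Let $A,B$ be independent random vectors in $\{-1,1\}^N$ with arbitrary distributions. Then*
$$H_\infty(A+B)\le1.47\,N\ln2, \tag{7}$$
*and for every $1<\alpha<\infty$*
$$H_\alpha(A+B)\le\Big(\frac32-\frac{\alpha-1}{60\,\alpha}\Big)N\ln2. \tag{8}$$

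**Proof.** Both right-hand sides are at least $1.47N\ln2$, and $H_\alpha(A+B)\le H(A)+H(B)$. We may therefore assume that
$$H(A)+H(B)>1.47\,N\ln2. \tag{9}$$
Put
$$x_i=\mathbb E(A_i\mid A_{<i}),\qquad y_i=\mathbb E(B_i\mid B_{>i}),$$
$$w_i=(1-x_i^2)(1-y_i^2),\qquad \bar w=\frac1N\sum_i\mathbb E\,w_i .$$

Apply the chain rule to $A$ from the left and to $B$ from the right. Lemma 3.1 and Jensen's inequality give
$$H(A)+H(B)=\sum_i\mathbb E\big(\varphi(1-x_i^2)+\varphi(1-y_i^2)\big)\le N\big(\ln2+\varphi(\bar w)\big).$$
The number $\varphi(0.36)$ is the entropy of the distribution $(0.1,0.9)$. It equals $0.3250\ldots$, which is less than $0.47\ln2=0.3257\ldots$. So (9) implies
$$\bar w>0.36. \tag{10}$$

Fix $0<\beta\le1/2$ and $1<\alpha\le\infty$. In Theorem 2.1 let $g$ be addition. Choose $\pi_i$ by Lemma 3.3, with means $x_i,y_i$ and parameter $\beta/\alpha'$, and call its covariance $-\kappa_i$.

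The variables $x_i$ and $y_i$ are independent. Hence the mixture $\bar\pi_i$ has covariance
$$\mathbb E(x_iy_i-\kappa_i)-\mathbb Ex_i\,\mathbb Ey_i=-\mathbb E\kappa_i .$$
We bound $\bar H_i$ by Lemma 3.2 and use $\beta\kappa_i-\alpha'I_i\ge\alpha'J_{\beta/\alpha'}(w_i)$. Then (2) becomes
$$\frac{H_\alpha(A+B)}N\le\frac32\ln2+\frac12\Big(\beta-\frac12\ln2\Big)^2-\frac{\alpha'}N\sum_i\mathbb E\,J_{\beta/\alpha'}(w_i). \tag{11}$$

*Infinite order.* Here $\alpha'=1$. Take $\beta=\frac12\ln\frac52<\frac12$. Then
$$\int_0^\beta\tanh2\sigma\,d\sigma=\tfrac12\ln\tfrac{29}{20}>0.1857,\qquad \int_0^\beta\tanh^22\sigma\,d\sigma=\beta-\tfrac{21}{58}<0.0961 .$$
For $v\ge0$ we have $1/(1+v)\ge(35-25v)/36$, because $(1+v)(35-25v)=36-(5v-1)^2$. Substitution in (6) gives
$$J_\beta(w)\ge\psi(w):=\frac w{72}\Big(35\cdot0.1857-25\cdot0.0961\,(1-\sqrt w)\Big).$$

The function $\psi$ is a positive combination of $w$ and $w^{3/2}$, so it is increasing and convex. By (10),
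$$\frac1N\sum_i\mathbb E\,J_\beta(w_i)\ge\psi(0.36)=0.0276925 .$$
Also
$$\tfrac12\big(\beta-\tfrac12\ln2\big)^2=\tfrac18\ln^2\tfrac54<0.0063.$$
The right-hand side of (11) is therefore less than $\frac32\ln2-0.0213$. Since $0.03\ln2<0.0208$, this proves (7).

*Finite order.* Take $\beta=\frac12\ln2$. For $0\le\sigma\le\beta$, concavity gives
$$\frac{\tanh2\sigma}{1+\tanh2\sigma}=\frac{1-e^{-4\sigma}}2\ge\frac{3\sigma}{8\beta}.$$
Hence
$$\alpha'J_{\beta/\alpha'}(w)\ge\frac{3\beta w}{32\,\alpha'}=\frac{3w\ln2}{64\,\alpha'}.$$
Now (8) follows from (10), (11) and $3\cdot0.36/64>1/60$. ∎

**Corollary 3.1.** *If $C_1,C_2\subset\{0,1\}^N$ form a uniquely decodable pair, then*
$$|C_1||C_2|\le2^{1.47N}.$$
*Thus the zero-error sum capacity of the two-user binary adder channel is at most $1.47$.*

**Proof.** Replace $0$ by $-1$, and let $A,B$ be independent and uniform on the two codes. Their sum is uniform on $|C_1||C_2|$ points. Apply (7). ∎

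## 4 Two defectives in one class

When the codewords are identically distributed, the exact maximum can be found for $1<\alpha\le2$. Let $q=(\frac14,\frac12,\frac14)$ be the distribution on $\{-1,0,1\}$ produced by two independent fair signs. Let $Q$ be its $N$-fold product, and put
$$S_\alpha=\sum_zq(z)^\alpha=2^{-\alpha}+2\cdot4^{-\alpha},\qquad h_\alpha=\frac{\log_2S_\alpha}{1-\alpha}. \tag{12}$$
For a vector $Y$ and $I\subset\{1,\dots,N\}$, write $Y^I=\prod_{k\in I}Y_k$.

### 4.1 A moment inequality

We use Bonami's inequality [17]: for independent fair signs $\varepsilon_j$, real numbers $a_j$ and $d\ge2$,
$$\Big\|a_0+\sum_{j\ge1}a_j\varepsilon_j\Big\|_d^2\le a_0^2+(d-1)\sum_{j\ge1}a_j^2. \tag{13}$$

**Lemma 4.1.** *Let $1/3\le\theta\le1$ and $p\ge2$. Let $Y_1,\dots,Y_N$ be independent, with*
$$\Pr(Y_k=1)=\Pr(Y_k=-1)=\theta/2,\qquad \Pr(Y_k=0)=1-\theta.$$
*Then for all real coefficients $a_I$*
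$$\Big\|\sum_Ia_IY^I\Big\|_p^2\le\sum_I\big((p-1)\theta\big)^{|I|}a_I^2 .$$

**Proof.** For $p=2$ there is equality, so let $p>2$. Consider first $N=1$. By homogeneity, symmetry and continuity it suffices to show that
$$F(b):=\mathbb E|1+bY_1|^p\le\big(1+(p-1)\theta b^2\big)^{p/2},\qquad b\ge0. \tag{14}$$
If $U$ is uniform on $[-1,1]$, then
$$F'(b)=\frac{p(p-1)\theta}2\int_{1-b}^{1+b}|x|^{p-2}\,dx=p(p-1)\theta b\;\mathbb E|1+bU|^{p-2}.$$

We claim that
$$\big(\mathbb E|1+bU|^{p-2}\big)^{2/(p-2)}\le1+\max\{1,p-3\}\,\frac{b^2}3\le1+(p-1)\theta b^2 .$$
For $p\le4$ the first inequality is comparison with the second moment. For $p>4$ it is (13), since $U$ has the law of $\sum_{j\ge1}2^{-j}\varepsilon_j$. The second inequality uses $\theta\ge1/3$.

So $F'$ is at most the derivative of the right-hand side of (14). Both sides equal $1$ at $b=0$, and (14) follows.

For general $N$, write the polynomial as $F_0+Y_NF_1$, where $F_0,F_1$ do not involve $Y_N$. The case $N=1$ and the triangle inequality in $L^{p/2}$ give
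$$\|F_0+Y_NF_1\|_p^2\le\big\|F_0^2+(p-1)\theta F_1^2\big\|_{p/2}\le\|F_0\|_p^2+(p-1)\theta\|F_1\|_p^2 .$$
Induction on $N$ completes the proof. ∎

### 4.2 Optimality of the uniform distribution

The proof below evaluates a generating function at imaginary points, a device suggested by Beckner's proof of the sharp Hausdorff–Young inequality [18].

**Theorem 4.1.** *Let $A,B$ be independent and identically distributed in $\{-1,1\}^N$, and let $1<\alpha\le2$. Then*
$$H_\alpha(A+B)\le Nh_\alpha\ln2 .$$
*Equality holds if and only if $A$ is uniform on $\{-1,1\}^N$.*

**Proof.** Let $P$ be the law of $Z=(A+B)/2$, and put $f=P/Q$. Let $Y_1,\dots,Y_N$ be independent with law $q_\alpha=q^\alpha/S_\alpha$. They are as in Lemma 4.1, with
$$\theta=\frac1{1+2^{\alpha-1}}\in\Big[\frac13,\frac12\Big).$$
Put $r=1-2\theta>0$. Since
$$\mathbb Ef(Y)^\alpha=S_\alpha^{-N}\sum_zP(z)^\alpha,$$
we have to show that $\|f(Y)\|_\alpha\ge1$.

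Define
$$c_I=\theta^{-|I|}\,\mathbb E\big(f(Y)Y^I\big),\qquad W=\sum_Ir^{|I|}c_I^2,\qquad F=\sum_I(r/\theta)^{|I|}c_IY^I .$$
Then $\mathbb E(f(Y)F)=W$. For $p=\alpha'\ge2$, convexity of the exponential function gives
$$\frac{(p-1)r}{\theta}=\frac{2^{\alpha-1}-1}{\alpha-1}\le1 .$$
Lemma 4.1 therefore yields $\|F\|_p^2\le W$. By Hölder's inequality,
$$\|f(Y)\|_\alpha^2\ge W. \tag{15}$$

The ratio $q_\alpha(z)/q(z)$ equals $1-r$ for $z=\pm1$ and $1+r$ for $z=0$. Hence
$$\frac{q_\alpha(Z_k)}{q(Z_k)}=1-rA_kB_k,\qquad \frac{Z_k\,q_\alpha(Z_k)}{\theta\,q(Z_k)}=A_k+B_k,$$
and so
$$c_I=\mathbb E\prod_{k\in I}(A_k+B_k)\prod_{k\notin I}(1-rA_kB_k).$$

For $\varepsilon\in\{-1,1\}^N$ put
$$G(\varepsilon)=\mathbb E\prod_{k=1}^N\big(1+\mathrm i\sqrt r\,\varepsilon_kA_k\big),\qquad \mathrm i^2=-1 .$$
Because $B$ is an independent copy of $A$,
$$G(\varepsilon)^2=\mathbb E\prod_k\big(1-rA_kB_k+\mathrm i\sqrt r\,\varepsilon_k(A_k+B_k)\big)=\sum_I(\mathrm i\sqrt r)^{|I|}c_I\,\varepsilon^I .$$

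Average over uniform $\varepsilon$ and apply Parseval's identity to $G^2$ and to $G$:
$$W=\mathbb E_\varepsilon|G|^4\ge\big(\mathbb E_\varepsilon|G|^2\big)^2=\Big(1+\sum_{I\ne\emptyset}r^{|I|}(\mathbb EA^I)^2\Big)^2\ge1 .$$
Together with (15), this proves the inequality.

Equality forces $\mathbb EA^I=0$ for every nonempty $I$, which means that $A$ is uniform. Conversely, uniform $A$ gives $P=Q$. ∎

### 4.3 Two examples

Neither the equality of the distributions nor the condition $\alpha\le2$ can be dropped from Theorem 4.1. The following local computations are included for completeness; compare [10, Section 5]. We keep the formulas for $\theta$ and $r$ for all $\alpha>1$, and put $s_k=2z_k^2-1$.

**Example 4.1.** Let $N=2$, and let $A$ and $B$ have the laws $(1+\delta a_1a_2)/4$ and $(1-\delta b_1b_2)/4$. Then $P(z)=Q(z)(1-\delta^2s_1s_2)$ and
$$\sum_zP(z)^\alpha=S_\alpha^2\big(1-\alpha r^2\delta^2+O(\delta^4)\big).$$
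For every $1<\alpha<\infty$ and small $\delta\ne0$, the entropy exceeds that of the uniform pair.

**Example 4.2.** Let $A$ and $B$ both have the law $2^{-N}(1+\delta a_1\cdots a_N)$. Then
$$P(z)=Q(z)\Big(1+2\delta\prod_k z_k+\delta^2\prod_k s_k\Big)$$
and
$$\sum_zP(z)^\alpha=S_\alpha^N\Big(1+\alpha\delta^2\big((-r)^N+2(\alpha-1)\theta^N\big)+O(\delta^3)\Big).$$
If $\alpha>2$, then $r>\theta$, and the coefficient of $\delta^2$ is negative for large odd $N$.

## 5 Bounds for the length of designs

### 5.1 Random designs

The existence statements that we need come from the usual random design argument. For $\rho=1$ this is the argument of [1, Theorem 2.2].

**Lemma 5.1.** *Fix $0<\rho\le1$. Let $n\to\infty$ and $N=O(\log n)$, and choose the tests independently and uniformly from $\mathcal G_{\lfloor n/2\rfloor}$. For either target field and every target $T$,*
$$\mathbb E\big(L(T)-1\big)^\rho\le(1+o(1))\Big((2n\,2^{-N})^\rho+\big(n^2\,2^{-Nh_{1+\rho}}\big)^\rho\Big).$$

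**Proof.** Suppose first that all entries of all codewords are independent fair signs. Condition on the two codewords of $T$, and let $z$ be their half-sum.

Among the targets with one factor in common with $T$, the expected number giving the same results is at most $2n2^{-N}$. Among those disjoint from $T$, it is at most $n^2Q(z)$. Concavity and subadditivity of $x^\rho$ now give the bound, since
$$\mathbb E\,Q(Z)^\rho=S_{1+\rho}^N=2^{-\rho Nh_{1+\rho}}.$$

For a uniform test of size $\lfloor n/2\rfloor$, either value of one entry has conditional probability at most $\frac12\big(1+\frac4{n-3}\big)$, given at most three other entries. Each term of the computation involves at most four factors. So the bound is multiplied by at most
$$\Big(1+\frac4{n-3}\Big)^{4N}=1+o(1).\qquad∎$$

### 5.2 One class

**Theorem 5.1.** *Let $\mathcal T=\mathcal G_2$, and fix $0<\rho\le1$ and $K>1$. The minimal length of a design with $m_\rho\le K$ is*
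$$\frac{2\log_2n}{h_{1+\rho}}+O(1),\qquad n\to\infty. \tag{16}$$
*The same formula holds if every test must contain exactly $\lfloor n/2\rfloor$ factors.*

**Proof.** Take any design and put $\alpha=1+\rho$. Let $A,B$ be the codewords of two factors drawn uniformly with replacement, and let $P$ be the law of their half-sum. Let $\ell(z)$ be the number of targets with half-sum $z$, and let $d(z)$ be the number of factors with codeword $z$. Then
$$n^2P(z)=2\ell(z)+d(z).$$

If $d(z)\ge1$, then $z$ has no zero coordinate, and $\ell(z)=\binom{d(z)}2$. It follows that $n^2P(z)\le4\ell(z)$, except at no more than $n$ points where $n^2P(z)=1$.

Since $\sum_z\ell(z)^\alpha=Mm_\rho$, Theorem 4.1 gives
$$n^{2\alpha}S_\alpha^N\le\sum_z\big(n^2P(z)\big)^\alpha\le16Mm_\rho+n\le9n^2m_\rho .$$
Thus
$$m_\rho\ge\tfrac19\big(n^22^{-Nh_\alpha}\big)^\rho,$$
which is the lower bound in (16).

For the upper bound take $N=\lceil2\log_2n/h_\alpha\rceil+C$ in Lemma 5.1. The first term there tends to zero, because $h_\alpha\le3/2$. The second is at most $2^{-\rho Ch_\alpha}$. Since $L^\rho\le1+(L-1)^\rho$, a sufficiently large constant $C$ gives $\mathbb E\,m_\rho\le K$ for all large $n$. ∎

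For $\rho=1$, the leading term of (16) is formula (39) of [1] with $t=2$, and the lower bound also follows from [10, Proposition 3.8]. Theorem 5.1 shows that, for every fixed $0<\rho\le1$, tests of half size are optimal under this criterion up to $O(1)$ tests.

### 5.3 Two classes

**Theorem 5.2.** *Let $\mathcal T=\mathcal P(n_1,n_2)$. Every design of length $N$ has a target with*
$$L(T)\ge n_1n_2\,2^{-1.47N}.$$
*In particular, no strongly separating design has length less than $\log_2(n_1n_2)/1.47$.*

**Proof.** The two codewords of a uniformly chosen target are independent. The results belonging to a target $T$ occur with probability $L(T)/(n_1n_2)$. Apply (7). ∎

**Corollary 5.1.** *Let $\mathcal T=\mathcal P(n/2,n/2)$, fix $0<\gamma<1$, and let $n\to\infty$ through even values. There are $\gamma$-separating designs of length at most $(4/3+o(1))\log_2n$. For large $n$, every strongly separating design has length at least $1.36\log_2n$.*

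**Proof.** The fraction of targets that are not separated is at most the average of $(L(T)-1)^\rho$. By Lemma 5.1, it can be made smaller than $\gamma$ with $2\log_2n/h_{1+\rho}+O(1)$ tests. Here $\rho$ is arbitrarily small, and $h_{1+\rho}\to3/2$ as $\rho\to0$.

The second statement follows from Theorem 5.2, since $2/1.47>1.36$. ∎

The first statement of the corollary is the classical achievability of the rate $3/2$. The second shows that, for two equal classes, the optimal lengths for weak and strong separation already differ in their leading terms.

## 6 Numerical values

Table 1 gives the coefficient of $\log_2n$ in (16). It is computed from (12), which can be written as
$$h_{1+\rho}=1+\frac{1-\log_2(1+2^{-\rho})}{\rho}.$$

| $\rho$ | $\to0$ | $0.25$ | $0.5$ | $0.75$ | $1$ |
|---|---|---|---|---|---|
| $h_{1+\rho}$ | 1.500 | 1.478 | 1.457 | 1.436 | 1.415 |
| $2/h_{1+\rho}$ | 1.333 | 1.353 | 1.373 | 1.393 | 1.413 |

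Table 1. Optimal length divided by $\log_2n$, in the limit $n\to\infty$, for $\mathcal T=\mathcal G_2$ and bounded $m_\rho$.

For two classes, Corollary 3.1 and the constructions of [5, 6] place the zero-error sum capacity between approximately $1.318$ and $1.47$. Its exact value is not determined here.

## References

[1] Zhigljavsky, A. and Zabalkanskaya, L. (1996). Existence theorems for some group testing strategies, *J. Statist. Planning and Inference* 55, 151–173.

[2] Rényi, A. (1965). On the theory of random search, *Bull. Amer. Math. Soc.* 71, 809–828.

[3] Noonan, J. and Zhigljavsky, A. (2021). Random and quasi-random designs in group testing, arXiv:2101.06130.

[4] Lindström, B. (1969). Determination of two vectors from the sum, *J. Combin. Theory* 6, 402–407.

[5] Mattas, M. and Östergård, P.R.J. (2005). A new bound for the zero-error capacity region of the two-user binary adder channel, *IEEE Trans. Inform. Theory* 51, 3289–3291.

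[6] Balogh, J., Nguyen, T., Östergård, P.R.J., White, E.P. and Wigal, M. (2023). Improving uniquely decodable codes in binary adder channels, arXiv preprint.

[7] Urbanke, R. and Li, Q. (1998). The zero-error capacity region of the 2-user synchronous BAC is strictly smaller than its Shannon capacity region, *Proc. IEEE Information Theory Workshop*.

[8] Ordentlich, O. and Shayevitz, O. (2016). An upper bound on the sizes of multiset-union-free families, *SIAM J. Discrete Math.* 30, 1032–1045.

[9] Austrin, P., Kaski, P., Koivisto, M. and Nederlof, J. (2018). Sharper upper bounds for unbalanced uniquely decodable code pairs, *IEEE Trans. Inform. Theory* 64, 1368–1373.

[10] Gu, Y. (2018). Zero-error communication over adder MAC, arXiv:1809.07364.

[11] Kosut, O. (2020). A second-order converse bound for the multiple-access channel via wringing dependence, arXiv:2007.15664.

[12] Second-order asymptotics of the maximum weighted sum rate for discrete memoryless multiple-access channels (2026), arXiv:2612.18352.

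[13] Ajjanagadde, G. and Polyanskiy, Y. (2015). Adder MAC and estimates for Rényi entropy, *Proc. 53rd Allerton Conference on Communication, Control, and Computing*.

[14] Marton, K. (1996). Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration, *Ann. Probab.* 24, 857–866.

[15] Csiszár, I. and Körner, J. (1978). Broadcast channels with confidential messages, *IEEE Trans. Inform. Theory* 24, 339–348.

[16] van Tilborg, H.C.A. (1978). An upper bound for codes in a two-access binary erasure channel, *IEEE Trans. Inform. Theory* 24, 112–116.

[17] Bonami, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$, *Ann. Inst. Fourier* 20, 335–402.

[18] Beckner, W. (1975). Inequalities in Fourier analysis, *Ann. of Math.* 102, 159–182.
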